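\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ml}{{\hat\theta}}
\newcommand{\pML}{p^{\mathrm{ML}}}
\newcommand{\pS}[1]{p^{#1\text{-}\mathrm{SNML}}}
\newcommand{\fnorm}[1]{\|#1\|_F}
\newcommand{\fscal}[2]{\langle #1,#2\rangle_F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}

\title{Laplace's rule of succession without Laplace's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

After $k$ heads in $t$ tosses of a coin, maximum likelihood (ML) predicts
heads with probability $k/t$, and Laplace's rule of succession with
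probability $(k+1)/(t+2)$. The Jeffreys prior gives $(k+\frac12)/(t+1)$
\cite{KT81}, which is the average of the other two up to $O(1/t^2)$. This
last value can be found without evaluating any Beta integral. Indeed, the
derivative of $q^{k+1/2}(1-q)^{t-k+1/2}$ integrates to zero on $[0,1]$,
and it is proportional to $k+\frac12-(t+1)q$ times the posterior density
of the bias $q$.

Ollivier \cite{Oll15} showed that this averaging property extends to
exponential families and to arbitrary smooth priors, with Laplace's rule
replaced by a weighted form of the \emph{sequential normalized maximum
likelihood} (SNML) predictor \cite{RR08}. The difficulty lies in expanding
the Bayesian predictor. For this he invokes the theorem of Tierney and
Kadane \cite{TK86}, which rests on second-order Laplace expansions of two
integrals, and then expands the two maximizers and the two Hessian
determinants in their formula. Other expansions of posterior means and
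predictive densities \cite{KTK90,Kom96} also rest on Laplace's method.

We prove Ollivier's result (Theorem~\ref{thm:main}) in the same way as for
the coin. One integration by parts shows that the posterior mean of a
function $g$ is its value at the ML estimate, plus $1/t$ times the
posterior mean of another function $Sg$, plus an exponentially small term.
Using this identity twice gives both the correction of order $1/t$ and the
$O(1/t^2)$ error bound. The posterior is never compared to a Gaussian, no
integrand is expanded, and no asymptotic theorem is quoted.

Integration by parts is an old tool in this subject. Diaconis and
Ylvisaker \cite{DY79} use it to find the posterior expectation of the mean
parameter under a conjugate prior. Closest to our argument are the
posterior expansions of Woodroofe and Weng \cite{Woo92,WW00}, who apply
Stein's identity after a data-dependent change of variables that makes the
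likelihood Gaussian; here that change of variables is not needed. The
recursion itself, dividing by the gradient of the exponent and then taking
a divergence, is familiar in mathematical physics: see \cite{GJF12} for
formal power series and \cite[\S2]{Eti24} for Gaussian
integrals.\footnote{Stein's method also gives normal approximations of
posteriors; see \cite{FGRS22} for exponential families, and \cite{Ros26},
which localizes with a smooth cutoff as we do.} Our contribution is to
turn it into a short, complete proof of Theorem~\ref{thm:main}.

\paragraph{1. Notation and statement.}
Consider an exponential family of densities
\begin{equation}
p_\theta(x)=h(x)\,e^{\theta\cdot T(x)-\psi(\theta)}
\end{equation}
with $\theta$ in an open set $\Theta\subset\R^n$. We write $\partial$ and
$\partial^2$ for the gradient and the Hessian in $\theta$. Recall that
$\mu:=\partial\psi$ is the mean of $T$ under $p_\theta$, and that the
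Fisher matrix $\I=\partial^2\psi$ is its covariance. Set
$\fscal{a}{b}:=a^\top\I^{-1}b$ and $\fnorm{a}^2:=\fscal{a}{a}$. The prior is
\begin{equation}
\pi(\dd\theta)=\alpha(\theta)\,\dd\theta,
\qquad \alpha=\beta\sqrt{\det\I},
\end{equation}
so that $\beta$ is its density relative to the Jeffreys prior.

Let $\ml$ be the ML estimate for the observations
$x_{1:t}=(x_1,\dots,x_t)$, and $\ml_y$ the ML estimate for
$(x_1,\dots,x_t,y)$. Let $\E_t$ denote the mean over $\theta$ under the
posterior given $x_{1:t}$. The ML predictor, the SNML predictor with
weight $w$, and the Bayesian predictor of the next observation are
\begin{equation}
\pML(y):=p_\ml(y),\qquad
\pS{w}(y):=\frac1Z\,w(\ml_y)\,p_{\ml_y}(y),\qquad
p^\pi(y):=\E_t\,p_\theta(y),
\end{equation}
where $Z$ makes the total mass equal to $1$.

\begin{thm}[Ollivier]
\label{thm:main}
Under the assumptions below, $p^\pi(y)$ and
$\frac12\pML(y)+\frac12\pS{\beta^2}(y)$ are both equal to
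\begin{equation}
\label{eq:main}
p_\ml(y)\left(1+\frac1{2t}\fnorm{s}^2+\frac1t\fscal{\partial\ln\beta}{s}
-\frac{n}{2t}+O(1/t^2)\right)
\end{equation}
uniformly over those $y$ with $p_\ml(y)>0$. Here
$s:=\partial\ln p_\theta(y)$, and all quantities are evaluated at
$\theta=\ml$. In particular, the ratio of the two predictors is
$1+O(1/t^2)$.
\end{thm}

The predictors and each term of \eqref{eq:main} are invariant under
reparametrization, so working with the natural parameter loses no
generality.

\paragraph*{Regularity assumptions.}
These are the assumptions of \cite{Oll15}. The family is non-degenerate,
that is, $\I$ is positive-definite. The density $\beta$ is smooth and
positive. For large $t$, the estimate $\ml$ remains in a compact set
$K\subset\Theta$; nothing else is asked of the data. The sample space is
compact, with $T$ continuous, and all we use of this is that $T$ is
bounded.\footnote{Continuity of $T$ is implicit in \cite{Oll15}, and
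without it SNML may be undefined. Take $p_\theta(x)=\theta x^{\theta-1}$
on $[0,1]$ and $w=1$. With $z=-\ln y$ and $z_0=-\sum_i\ln x_i$, one finds
$Z=\int_0^\infty\frac{t+1}{z_0+z}\,e^{-(t+1)z/(z_0+z)}\,\dd z=\infty$.}
We allow improper priors, as long as
$\int p_\theta(x_{1:t_0})\,\pi(\dd\theta)<\infty$ for some $t_0$; for a
proper prior take $t_0=0$.

We discard the points where $h=0$, at which every $p_\theta$ vanishes.
Since $T$ is bounded, $\psi$ is defined, smooth and strictly convex on all
of $\R^n$. Moreover $\partial\ln p_\theta(x)=T(x)-\mu(\theta)$ has norm at
most $M:=2\sup|T|$, so that for all $\theta,u\in\R^n$,
\begin{equation}
\label{eq:lip}
e^{-M|u|}\leq p_{\theta+u}(x)/p_\theta(x)\leq e^{M|u|}.
\end{equation}
Throughout, $t$ is large. Constants may depend on the family, on $\pi$,
$w$, $K$ and $x_{1:t_0}$, but not on $t$, on $y$, or on the position of
$\ml$ in $K$.

\paragraph{2. Expanding the SNML predictor.}
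As in \cite{Oll15}, we compare each predictor with \eqref{eq:main}
separately. All proofs are in the last section. The SNML predictor is the
easy case, and our computation for it is essentially Ollivier's, shortened
by the fact that $\mu(\ml)$ is a running average of $T$.

\begin{prop}
\label{prop:snml}
For every smooth positive weight $w$,
\begin{equation}
\pS{w}(y)=p_\ml(y)\left(1+\frac1t\fscal{s+\partial\ln w}{s}-\frac nt
+O(1/t^2)\right).
\end{equation}
\end{prop}

Taking $w=\beta^2$ and averaging with $\pML$ gives \eqref{eq:main}.

\paragraph{3. Integrating the posterior by parts.}
Put $u:=\theta-\ml$. The likelihood equation is
$\mu(\ml)=\frac1t\sum_iT(x_i)$. Hence the posterior density is
proportional to $\alpha\,e^{-tD}$, where
\begin{equation}
D(\theta):=\frac1t\ln\frac{p_\ml(x_{1:t})}{p_\theta(x_{1:t})}
=\psi(\theta)-\psi(\ml)-\mu(\ml)\cdot u .
\end{equation}
Both $D$ and $\partial D$ vanish at $\ml$, and $\partial^2D=\I$ everywhere.

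Let $g$ be a smooth function on $\Theta$. To integrate $g-g(\ml)$ by parts
against $e^{-tD}$, we divide it by $\partial D$. We do so only near $\ml$,
which avoids boundary terms. Fix $\delta>0$ such that $K$ is at distance
more than $2\delta$ from the complement of $\Theta$, and fix a smooth
function $\chi=\chi(u)\in[0,1]$ equal to $1$ for $|u|\leq\delta$ and to
$0$ for $|u|\geq2\delta$. Integrating along the segment from $\ml$ to
$\theta$, as in Hadamard's lemma, gives $\partial D=Au$ and
$g-g(\ml)=b\cdot u$ on a neighborhood of the support of $\chi$, where
\begin{equation}
A:=\int_0^1\I(\ml+ru)\,\dd r,\qquad b:=\int_0^1\partial g(\ml+ru)\,\dd r .
\end{equation}
The matrix $A$ is symmetric and positive-definite. So $v:=\chi A^{-1}b$,
extended by zero, is a smooth vector field with compact support in
$\Theta$, and
\begin{equation}
\label{eq:divide}
v\cdot\partial D=\chi\,(g-g(\ml)).
\end{equation}
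Define
\begin{equation}
Sg:=\Div v+v\cdot\partial\ln\alpha .
\end{equation}
The operator $S$ depends on $\ml$, but not otherwise on $t$ or on the data.

\begin{prop}
\label{prop:parts}
Every smooth function $g$ satisfies the exact identities
\begin{gather}
\label{eq:parts}
\E_t\bigl[\chi\,(g-g(\ml))\bigr]=\frac1t\,\E_t\,Sg,
\\
\label{eq:value}
Sg=\frac12\Tr(\I^{-1}\partial^2g)+\fscal{\partial\ln\beta}{\partial g}
\qquad\text{at }\theta=\ml .
\end{gather}
\end{prop}

The only estimate we need on the posterior is that the cutoff is harmless.

\begin{prop}
\label{prop:tail}
There is $\gamma>0$ such that
$\E_t\bigl[(1-\chi)\,e^{M|u|}\bigr]=O(e^{-\gamma t})$.
\end{prop}

If $|g|=O(e^{M|u|})$, then also $|g-g(\ml)|=O(e^{M|u|})$, so
Proposition~\ref{prop:tail} lets us remove $\chi$ from \eqref{eq:parts}:
\begin{equation}
\label{eq:step}
\E_t\,g=g(\ml)+\frac1t\,\E_t\,Sg+O(e^{-\gamma t}).
\end{equation}
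Two uses of \eqref{eq:step} give the remaining assertion of
Theorem~\ref{thm:main}.

\begin{cor}
\label{cor:bayes}
The Bayesian predictor $p^\pi(y)$ has the expansion \eqref{eq:main}.
\end{cor}

\paragraph{4. Geometric viewpoint.}
Although the proof does not need it, \eqref{eq:value} also contains the
shift from ML to Bayesian prediction described in \cite{Oll15}. Write
$\I^{ij}$ for the entries of $\I^{-1}$, and sum over repeated indices.
Since $\I=\partial^2\psi$, the Fisher metric has Christoffel symbols
$\Gamma^k_{ij}=\frac12\I^{kl}\partial_i\partial_j\partial_l\psi$. In terms
of its Laplacian
$\Delta g=\I^{ij}(\partial_i\partial_jg-\Gamma^k_{ij}\partial_kg)$,
formula \eqref{eq:value} reads
\begin{equation}
Sg=\frac12\Delta g+\bigl(V+\I^{-1}\partial\ln\beta\bigr)\cdot\partial g
\quad\text{at }\ml,\qquad
V^k:=\frac14\,\I^{ij}\I^{kl}\,\partial_i\partial_j\partial_l\psi .
\end{equation}
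The third derivative of $\psi$ is the skewness tensor, so $V$ is the
vector field of \cite[Proposition~6]{Oll15}.

\paragraph{5. Proofs.}

\begin{proof}[Proof of Proposition~\ref{prop:snml}]
The log-likelihood is strictly concave and $s=T(y)-\mu(\ml)$, so $\ml_y$
is characterized by the likelihood equation
\[
\mu(\ml_y)=\frac{t\,\mu(\ml)+T(y)}{t+1}=\mu(\ml)+\frac{s}{t+1}.
\]
The map $\mu$ is injective by strict convexity of $\psi$, and its
derivative $\I$ is invertible, so it is a diffeomorphism from $\Theta$
onto an open set. As $\mu(K)$ is compact and $|s|\leq M$, the equation has
a solution in $\Theta$ for large $t$, and
$\ml_y=\ml+\frac1t\I^{-1}s+O(1/t^2)$. The Hessian of
$\ln(w(\theta)p_\theta(y))$ does not depend on $y$, so Taylor's formula
gives, uniformly in $y$,
\[
w(\ml_y)\,p_{\ml_y}(y)=w(\ml)\,p_\ml(y)
\left(1+\frac1t\fscal{s+\partial\ln w}{s}+O(1/t^2)\right).
\]
Under $y\sim p_\ml$, the vector $s$ has mean $0$ and covariance $\I$, so
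$\fnorm{s}^2$ has mean $n$. Integrating over $y$ therefore gives
$Z=w(\ml)\,(1+n/t+O(1/t^2))$. Divide by $Z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:parts}]
The divergence of a compactly supported vector field has integral zero, and
\[
\Div\bigl(\alpha\,e^{-tD}v\bigr)=(Sg-t\,v\cdot\partial D)\,\alpha\,e^{-tD}.
\]
Together with \eqref{eq:divide}, this is \eqref{eq:parts}.

Near $\ml$, equation \eqref{eq:divide} says that
$g=g(\ml)+v^k\,\partial_kD$. Differentiate this once and twice, and
evaluate at $\ml$, where $\partial D=0$:
\[
\partial_ig=\I_{ik}v^k,\qquad
\partial_i\partial_jg=\I_{jk}\,\partial_iv^k+\I_{ik}\,\partial_jv^k
+v^k\,\partial_k\I_{ij}.
\]
Multiply the second identity by $\frac12\I^{ij}$ and sum. Since
$\I^{ij}\partial_k\I_{ij}=\partial_k\ln\det\I$, we get, at $\ml$,
\[
\frac12\Tr(\I^{-1}\partial^2g)=\Div v+v\cdot\partial\ln\sqrt{\det\I}
=Sg-v\cdot\partial\ln\beta .
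\]
By the first identity $v=\I^{-1}\partial g$ at $\ml$, and \eqref{eq:value}
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
On the compact set $\{\ml\in K,\ |u|=\delta\}$, the function $D$ is
continuous and positive, hence at least $c\delta$ for some $c>0$. By
convexity along rays, $D\geq c|u|$ whenever $|u|\geq\delta$. Let
$a:=Mt_0$. As soon as $ct\geq M+a$,
\[
\int_{|u|\geq\delta}e^{M|u|-tD}\,\dd\pi
\leq e^{(M+a-ct)\delta}\int e^{-a|u|}\,\dd\pi=O(e^{-c\delta t}),
\]
because by \eqref{eq:lip} the last integral is at most
$\int p_\theta(x_{1:t_0})\,\pi(\dd\theta)/p_\ml(x_{1:t_0})=O(1)$. In
particular the normalizing constant $\int e^{-tD}\,\dd\pi$ of the
posterior is finite. Also by \eqref{eq:lip} we have $D\leq M|u|$, so this
constant is at least $e^{-M}\pi\{|u|\leq1/t\}\geq c't^{-n}$ for some
$c'>0$, as $\alpha$ is bounded below near $K$. The quotient is
$O(t^ne^{-c\delta t})$, and we may take $\gamma=c\delta/2$.
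\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bayes}]
Let
\[
f(\theta):=p_\theta(y)/p_\ml(y)
=\exp\bigl(u\cdot T(y)-\psi(\ml+u)+\psi(\ml)\bigr).
\]
By \eqref{eq:lip}, $f\leq e^{M|u|}$. The function $f$ is jointly smooth in
$(u,\ml,T(y))$ and does not otherwise depend on $t$. By the construction
of $S$, the same is true of $Sf$ and $S^2f$. These two functions vanish
for $|u|\geq2\delta$, while $\ml\in K$ and $T$ is bounded, so both are
$O(1)$ by compactness. We may thus apply \eqref{eq:step} to $f$ and then
to $Sf$:
\[
\frac{p^\pi(y)}{p_\ml(y)}=\E_t\,f
=1+\frac1t\,Sf(\ml)+\frac1{t^2}\,\E_t\,S^2f+O(e^{-\gamma t})
=1+\frac1t\,Sf(\ml)+O(1/t^2).
\]
At $\ml$ we have $\partial f=s$ and $\partial^2f=ss^\top-\I$. By
\eqref{eq:value},
\[
Sf(\ml)=\frac12\fnorm{s}^2-\frac n2+\fscal{\partial\ln\beta}{s},
\]
which gives \eqref{eq:main}.
\end{proof}

\end{document}
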